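# Batch size selection by stochastic optimal control beyond the quadratic model

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch size of stochastic gradient descent (SGD) trades gradient noise against computation. Zhao et al. optimized this trade-off over deterministic schedules for a diffusion model of a noisy quadratic. We study the same control problem for discrete SGD with step size $h$ and integer batch sizes, and we allow all adaptive policies. The loss is any smooth finite sum, in any fixed dimension, that confines the iterates to a ball.

An explicit schedule is within $O(h^2)$ of the best schedule and $O(h^{3/2})$ of the best policy. This holds on bounded horizons, and on polynomial horizons if the gradient flow converges to a nondegenerate minimum.

Suppose instead that the flow converges to a nondegenerate saddle whose lowest eigenvalue $-\lambda$ is simple and excited by the noise. Then the schedule stays near-optimal until the escape time $\log(1/h)/(2\lambda)$. Around that time, and later if both escape routes end in nondegenerate minima, we identify the limit of the optimal cost as $h\to0$. We also find the exact sample price below which feedback beats every schedule by a constant. With free samples, feedback multiplies the exponential rate of escape in this limit by $(\pi/4+o(1))\sqrt{m_{\max}/m_{\min}}$ as the ratio grows.

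## 1 Introduction

Most rules for the batch size of SGD optimize one step at a time, as in Balles et al. [6]. Optimal control takes the whole run into account. It was applied to the step size by Li, Tai and E [11], and to the batch size in a scalar model by An, Lu and Ying [1]. Zhao, Lucchi, Proske, Orvieto and Kersting [19] treat a quadratic loss with constant noise in any dimension. Their Theorem 4.2 gives the best deterministic schedule for the associated diffusion.

The closest later work is by Perko [16]. He treats non-quadratic losses and state-dependent noise up to an error $O(h^2)$. His result is for dimension one, a fixed horizon, and deterministic Lipschitz schedules with fractional batch sizes. He lists higher dimensions, integer batch sizes and Markov controls as open. More recent schedules minimize a scaling law for linear regression [18] or a bound for convex losses [10].

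We work with the discrete algorithm and its true expected loss. Theorem 4.1 addresses Perko's three questions for smooth confined finite sums, and it contains the discrete form of the schedule of [19].

We then follow SGD past the time at which it leaves a saddle, which a quadratic model cannot describe. There the answer changes. When samples are cheap enough, no schedule is near-optimal (Theorem 4.2). In two cases we give the optimal feedback explicitly (Theorem 4.3). Feedback can also speed up the escape by an unbounded factor (Theorem 4.4). In the example of Section 5, with batch sizes in $[1,1000]$, every schedule reaches the better minimum with limiting probability 50%, while feedback reaches it with probability 96.9%.

Several ingredients come from elsewhere.

- Theorem 4.1 uses the telescoping argument of Talay and Tubaro [17] and a discrete version of Peng's second-order adjoint [13].
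- The reduction near a saddle adapts results on uncontrolled diffusions by Bakhtin [5] and Baker et al. [4].
- The passage to the limit is a controlled central limit theorem in the spirit of Peng [14], proved by Krylov's mollification argument [9].
- With free samples, the scalar limit problem of Theorem 4.3 is known [12, 15].
- Anomalous small-ball exponents of controlled martingales are studied in [2, 3, 8].

## 2 Discrete-time model for SGD

Let $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, and let $\Sigma(\theta)$ be the covariance of $\nabla f_i(\theta)$ for a uniform index $i$. Step $k$ averages $m_k$ independently drawn gradients:
$$\theta_{k+1}=G(\theta_k)-h\xi_k,\qquad G(\theta)=\theta-h\nabla f(\theta).$$
Let $\mathcal F_k$ be the history before step $k$. Given $\mathcal F_k$, the noise $\xi_k$ has mean zero and covariance $\Sigma(\theta_k)/m_k$.

We write $t_k=kh$, $T=Nh$ and $y_k=G^k(\theta_0)$. The gradient flow is $\varphi_t$, and $x_t=\varphi_t(\theta_0)$.

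**Assumption A.** Each $f_i$ is $C^5$. There is a closed ball $K\ni\theta_0$, centered at the origin, such that $\langle\nabla f_i(\theta),\theta\rangle>0$ on $\partial K$ for all $i$.

Under this assumption the flow stays in $K$, and for small $h$ so do SGD and gradient descent.

We call $\lambda\ne0$ an *admissible rate* if, for some $b,\nu>0$,
$$\nabla^2f(x_t)\succeq-(\lambda+be^{-\nu t})I\qquad\text{for all }t\ge0 .$$
Every large $\lambda$ is admissible. If $x_t$ converges to a nondegenerate critical point $\theta_*$, it does so exponentially fast, so $\lambda=-\lambda_{\min}(\nabla^2f(\theta_*))$ is admissible. This rate is negative at a minimum and positive at a saddle.

## 3 Optimal control

Let $\mathcal M=\{m_{\min},\dots,m_{\max}\}$ with $1\le m_{\min}<m_{\max}$. A *policy* $\mathbf m$ chooses $m_k\in\mathcal M$ as a function of $\mathcal F_k$. A *schedule* is a policy whose batch sizes are deterministic. For a price $c\ge0$ per sample, the cost is
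$$J(\mathbf m)=\mathbb E\Big[f(\theta_N)+c\sum_{k<N}(m_k-m_{\min})\Big].$$
Let $V$ be its infimum over policies and $V^{\rm sch}$ its infimum over schedules. Up to an affine change, this is the cost of [19] with $h=\alpha\eta$ and $c=(1-\gamma)\eta/\gamma$.

Put $u_k=f\circ G^{N-k}$ and
$$w_k(\theta)=\operatorname{tr}\big(\Sigma(\theta)\nabla^2u_{k+1}(G\theta)\big).$$
This measures how noise at step $k$ affects the final loss.

The values $\bar w_k=w_k(y_k)$ take one backward pass to compute. Start from $p_N=\nabla f(y_N)$ and $P_N=\nabla^2f(y_N)$, and put $A_k=I-h\nabla^2f(y_k)$. The chain rule gives
$$p_k=A_kp_{k+1},\qquad P_k=A_kP_{k+1}A_k-h\nabla^3f(y_k)[p_{k+1}],\qquad \bar w_k=\operatorname{tr}(\Sigma(y_k)P_{k+1}).$$
Our schedule is
$$m_k^*=\min\{m\in\mathcal M:\ 2c\,m(m+1)\ge h^2\bar w_k\},\tag{1}$$
with $m_k^*=m_{\max}$ if the set is empty. It minimizes $cm+h^2\bar w_k/(2m)$ over $\mathcal M$.

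## 4 Method

### 4.1 Before the escape time

For an admissible rate $\lambda$, put $\lambda_+=\max(\lambda,0)$ and
$$\varepsilon=\sqrt h\,e^{\lambda_+T}.$$
The proof below shows that the batch sizes affect the expected loss by $O(\varepsilon^2)$.

**Theorem 4.1** *Let Assumption A hold, let $\lambda$ be admissible, and fix $n_0\ge1$. There are $C,h_0>0$, independent of $N$, $c$ and $\mathcal M$, such that the following hold whenever $h\le h_0$, $N\le h^{-n_0}$ and $\varepsilon\le1$ (see A.1 and A.2).*

*(a) $J(\mathbf m^*)\le V^{\rm sch}+C\varepsilon^4$.*

*(b) $J(\mathbf m^*)\le V+C\varepsilon^3$.*

*(c) On average over the price, the error in (b) is also of fourth order:*
$$\frac1{c_0}\int_0^{c_0}\big(J(\mathbf m^*)-V\big)\,dc\le C\varepsilon^4\qquad\text{for all }c_0\ge h\varepsilon^2 .$$

*If $f$ is quadratic and $\Sigma$ is constant, then $J(\mathbf m^*)=V$ for all $h$ and $N$, without Assumption A.*

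On bounded horizons the three errors are $O(h^2)$, $O(h^{3/2})$ and $O(h^2)$. The same rates hold on polynomial horizons when the flow converges to a nondegenerate minimum. The expansion behind (a) is uniform over schedules. Hence minimizing $\sum_k\bar w_k/m_k$ is also optimal up to $O(\varepsilon^4)$ among schedules with a fixed sample budget, which is the constraint in [16].

For $f=\frac12\theta^TA\theta$, let $\lambda_i$ be the eigenvalues of $A$ and $\sigma_i$ the noise variances along its eigenvectors. Then
$$\bar w_k=\sum_i\sigma_i\lambda_i(1-h\lambda_i)^{2(N-k-1)}.$$
So (1) is a rounding of $\alpha\sqrt{\eta\gamma(\bar w_k)_+/(2(1-\gamma))}$, clipped to $\mathcal M$. This is the discrete form of [19, Theorem 4.2], and it is exactly optimal among all policies.

### 4.2 At and after the escape time

**Assumption B.** The flow $x_t$ converges to a nondegenerate critical point $\theta_*$. The lowest eigenvalue $-\lambda$ of $H=\nabla^2f(\theta_*)$ is negative and simple. Its unit eigenvector $v$ satisfies $\sigma^2:=v^T\Sigma(\theta_*)v>0$.

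With this $\lambda$ we have $\varepsilon=e^{\lambda(T-T_{\rm esc})}$, where $T_{\rm esc}=\log(1/h)/(2\lambda)$. Theorem 4.1 therefore covers $T-T_{\rm esc}\to-\infty$.

For later times, let $D(t,s)=D\varphi_{t-s}(x_s)$ and define
$$\ell_s=\lim_{t\to\infty}e^{-\lambda t}D(t,s)^Tv,\qquad \psi(z)=\lim_{s\to\infty}\varphi_s(\theta_*+e^{-\lambda s}zv),$$
$$S(t)=\ell_t^T\Sigma(x_t)\ell_t,\qquad Q(t)=\int_t^\infty S(s)\,ds .$$
The limits exist by Lemma A.1. The curve $\psi$ traces the two fastest routes out of the saddle.

We fix $\mathcal M$, $n_0$ and $\rho\ge0$, and consider the regime
$$h\to0,\qquad N\le h^{-n_0},\qquad c=\rho h,\qquad \varepsilon\to\bar\varepsilon\in(0,\infty].\tag{2}$$
The scaling $c=\rho h$ corresponds to fixed $\alpha$ and $\gamma$ in [19].

- If $\bar\varepsilon<\infty$, put $g(z)=f(\psi(\bar\varepsilon z))$.
- If $\bar\varepsilon=\infty$, **we also assume** that $\psi(z)$ tends to nondegenerate local minima $\theta_\pm$ as $z\to\pm\infty$. We put $f_\pm=f(\theta_\pm)$, and $g(z)=f_\pm$ for $\pm z>0$.

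Finally, let $U(t,z)=\mathbb E\,g\big(z+\sqrt{Q(t)/m_{\min}}\,\zeta\big)$, where $\zeta$ is standard normal.

**Theorem 4.2** *Under Assumptions A and B, in regime (2), the following hold (see A.3 and A.4).*

*(a) $V$ converges to*
$$\Phi=\inf\mathbb E\Big[\rho\int_0^\infty(m_t-m_{\min})\,dt+g(Z_\infty)\Big],\qquad dZ_t=\sqrt{S(t)/m_t}\,dB_t,\quad Z_0=0 .$$
*The infimum is over progressively measurable $\mathcal M$-valued controls in the weak formulation.*

*(b) $V^{\rm sch}$ converges to $U(0,0)$, and the constant schedule $m_{\min}$ attains this limit.*

*(c) $\Phi<U(0,0)$ if and only if*
$$\rho<\rho_c:=\sup_{t\ge0,\,z\in\mathbb R}\frac{S(t)\,U_{zz}(t,z)}{2m_{\min}(m_{\min}+1)} .$$
*We have $\rho_c>0$ unless $\bar\varepsilon=\infty$ and $f_+=f_-$.*

So the horizon in Theorem 4.1 is sharp. Once $T-T_{\rm esc}$ stays bounded and samples are cheap enough, every schedule loses a constant.

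In two cases the limit problem has an explicit solution.

**Theorem 4.3** *In the setting of Theorem 4.2, let $\bar\varepsilon=\infty$ and $f_+<f_-$. Suppose that $\rho=0$ or $\theta_0=\theta_*$, and put $\beta=\rho/\lambda$. There is a unique positive $q$ with*
$$q'(x)=-\max_{m\in\mathcal M}m\big(xq(x)-\beta(m-m_{\min})\big),\qquad\int_{\mathbb R}q=f_--f_+ .\tag{3}$$
*The optimal value is $\Phi=f_++\int_0^\infty q$.*

*Let $m^\circ(x)$ be the least maximizer in (3). Consider the policy that uses*
$$m_k=m^\circ(X_k),\qquad X_k=\frac{\ell_{t_k}\cdot(\theta_k-x_{t_k})}{\sqrt{hQ(t_k)}},$$
*until a time $\bar t$, and $m_{\min}$ afterwards. It satisfies $\lim_{\bar t\to\infty}\limsup_{h\to0}(J-V)=0$ (see A.5). In particular:*

*(a) If $\rho=0$, then $m^\circ(x)=m_{\max}$ for $x>0$ and $m^\circ(x)=m_{\min}$ otherwise, and*
$$\Phi=\frac{\sqrt{m_{\max}}\,f_++\sqrt{m_{\min}}\,f_-}{\sqrt{m_{\max}}+\sqrt{m_{\min}}},\qquad\text{whereas}\quad U(0,0)=\frac{f_++f_-}2 .$$

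*(b) If $\theta_0=\theta_*$, then*
$$\rho_c=\frac{\lambda(f_--f_+)}{(m_{\min}+1)\sqrt{2\pi e}} .$$
*For $\rho>0$, $m^\circ(x)$ is an element of $\mathcal M$ nearest to $\frac12\big(m_{\min}+xq(x)/\beta\big)$.*

This policy buys large batches early, to protect an iterate that has moved toward the better minimum. The saddle schedule of [19] buys them late.

Feedback also shortens the escape itself. Put $R=m_{\max}/m_{\min}$.

**Theorem 4.4** *Let Assumptions A and B hold, and let $\mathcal N$ be a sufficiently small fixed ball around $\theta_*$. Let $h\to0$ with $T-T_{\rm esc}\to s\ge0$. With $C$ independent of $s$, the following hold (see A.6).*

*(a) For every sequence of schedules, all limit points of $\mathbb P(\theta_N\in\mathcal N)$ lie in $[C^{-1}e^{-\lambda s},Ce^{-\lambda s}]$.*

*(b) Some sequence of policies has $\limsup\mathbb P(\theta_N\in\mathcal N)\le Ce^{-\kappa\lambda s}$, where $\kappa=\frac12\sqrt R\arctan\sqrt R$.*

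*(c) Every sequence of policies has $\liminf\mathbb P(\theta_N\in\mathcal N)\ge C^{-1}e^{-\kappa'\lambda s}$, where $\kappa'$ depends only on $R$.*

*Both $\kappa$ and $\kappa'$ equal $(\pi/4+o(1))\sqrt R$ as $R\to\infty$.*

## 5 A worked example

Let
$$f(a,b)=\frac{a^4}4-\frac{a^3}3-a^2+\frac{b^2}2,\qquad f_{1,2}=f\pm a,\qquad\theta_0=(0,b_0).$$
Assumptions A and B hold with $\theta_*=0$ and $\lambda=2$. The two routes end at $a=2$ and $a=-1$, so $f_+=-8/3$ and $f_-=-5/12$. We take batch sizes in $[1,1000]$, as in the experiments of [19]. The numbers below are evaluations of the theorems, not simulations.

With free samples and $\bar\varepsilon=\infty$, the limiting loss of every schedule is $-37/24\approx-1.54$. The optimal feedback uses batch size 1000 when $a>0$ and batch size 1 otherwise. Its limiting loss is about $-2.60$.

From $\theta_0=0$, feedback beats every schedule exactly when $\rho<\rho_c\approx0.544$. The policy of Theorem 4.4(b) multiplies the exponential escape rate by at least $\kappa\approx24.3$.

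## 6 Discussion

For smooth confined losses, a deterministic schedule solves the batch size problem to leading order until the escape time. From then on, cheap samples are better spent by feedback.

The results have limitations. The step size is small, and the constants depend on the loss and the dimension. Perko [16] allows unbounded noise, which Assumption A excludes. Theorems 4.2–4.4 are limits without rates, and they concern runs that start on the stable manifold of a saddle. As in [16, 19], the policies use knowledge of the loss and the noise, and estimating these during training remains open.

## References

[1] J. An, J. Lu, L. Ying. Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244.

[2] S. Armstrong, M. Trokhimtchouk. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. *Calc. Var. PDE* 38, 2010.

[3] S. Armstrong, O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.* 26, 2016.

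[4] J. Baker, P. Chigansky, K. Hamza, F. Klebaner. Persistence of small noise and random initial conditions. arXiv:1802.06231.

[5] Y. Bakhtin. Exit asymptotics for small diffusion about an unstable equilibrium. arXiv:math/0701569.

[6] L. Balles, J. Romero, P. Hennig. Coupling adaptive batch sizes with learning rates. *UAI*, 2017.

[7] M. Hu, F. Wang, G. Zheng. Quasi-continuous random variables and processes under the G-expectation framework. *Stoch. Proc. Appl.* 126, 2016.

[8] S. Kamin, L. Peletier, J. Vázquez. On the Barenblatt equation of elasto-plastic filtration. *Indiana Univ. Math. J.* 40, 1991.

[9] N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations. *Algebra i Analiz* 9, 1997.

[10] J. Li, Z. Bu, S. Xu. Towards joint scaling laws with optimal batch size schedules. arXiv:2607.27731.

[11] Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.

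[12] J. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. *Math. Oper. Res.* 8, 1983.

[13] S. Peng. A general stochastic maximum principle for optimal control problems. *SIAM J. Control Optim.* 28, 1990.

[14] S. Peng. *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

[15] S. Peng, S. Yang, J. Yao. Improving value-at-risk prediction under model uncertainty. *J. Financial Econometrics* 21, 2023.

[16] S. Perko. Unlocking optimal batch size schedules using continuous-time control and perturbation theory. arXiv:2312.01898.

[17] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8, 1990.

[18] J. Wang et al. Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. arXiv:2602.14208.

[19] J. Zhao, A. Lucchi, F. Proske, A. Orvieto, H. Kersting. Batch size selection by stochastic optimal control. *NeurIPS HITY Workshop*, 2022.

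## A Appendix

All estimates are uniform over policies. Let $L$ bound the first five derivatives of every $f_i$ on $K$. We take $h$ small, and in particular $hL\le1/2$.

### A.1 Stability along the gradient flow

Assume the hypotheses of Theorem 4.1. Put $\bar\lambda=\lambda$ if $\lambda>0$, and $\bar\lambda=\lambda/2$ if $\lambda<0$. Define
$$r_k=\frac{|\lambda|}{2L}e^{-\lambda_+(T-t_k)},\qquad a_k=\exp\big(h(\lambda+be^{-\nu t_k}+Lr_k)\big).$$
On the convex set $\mathcal B_k=\{\theta\in K:|\theta-x_{t_k}|\le r_k\}$ we have $0\preceq DG\preceq a_kI$. If $\lambda>0$, then $\sum_{k<N}hLr_k\le1/2$. Hence, for either sign of $\lambda$, there is $C_0\ge1$ with
$$\prod_{i=j}^{k-1}a_i\le C_0e^{\bar\lambda(t_k-t_j)}\qquad(0\le j\le k\le N).\tag{4}$$
Since $x_{t_{k+1}}=Gx_{t_k}+O(h^2)$, induction gives
$$|y_k-x_{t_k}|\le Che^{\lambda_+t_k}\le r_k/2.\tag{5}$$
The last inequality uses $he^{\lambda_+T}\le\sqrt h$.

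**Derivatives.** Call $\theta$ *$k$-regular* if $G^{j-k}\theta\in\mathcal B_j$ for all $k\le j\le N$. Put $\delta_k=r_k/(8C_0)$. By (4), (5) and induction on $j$, every $\theta\in K$ with $|\theta-y_k|\le4\delta_k$ is $k$-regular, and
$$|G^{j-k}\theta-y_j|\le r_j/2 .\tag{6}$$

Let $\Gamma_l(t)=\exp(\max(\bar\lambda,l\bar\lambda)\,t)$. At $k$-regular points,
$$\|D^lG^{j-k}\|\le C\,\Gamma_l(t_j-t_k),\qquad 1\le l\le4 .\tag{7}$$
For $l=1$ this is (4). For $l\ge2$, the derivative $D^lG^{j+1-k}$ equals $DG\cdot D^lG^{j-k}$ plus a forcing term. The forcing is $O(h)$ times a sum of products of at least two lower derivatives, with orders adding to $l$. By induction on $l$, it is $O(he^{l\bar\lambda(t_j-t_k)})$ if $\lambda>0$, and $O(he^{2\bar\lambda(t_j-t_k)})$ if $\lambda<0$. Summing against (4) proves (7).

The chain rule now gives, at $k$-regular points,
$$\|D^lu_k\|\le C\,\Gamma_l(T-t_k)\quad(1\le l\le4),\qquad\|D^lw_k\|\le C\,\Gamma_{l+2}(T-t_k)\quad(0\le l\le2).\tag{8}$$
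We will also use $\sum_{k<N}h\,\Gamma_l(T-t_k)\le Ce^{l\lambda_+T}$.

**Moments.** Let $e_k=\theta_k-y_k$, and let $\tau$ be the first $k\le N$ with $|e_k|>\delta_k$, or $\infty$ if there is none. For $k<\tau$,
$$|G\theta_k-y_{k+1}|\le a_k|e_k|\le2\delta_{k+1}.$$
Also $|h\xi_k|\le\delta_{k+1}$, because $\varepsilon\le1$ gives $\delta_{k+1}\ge\sqrt h/C$. So the segment from $G\theta_k$ to $\theta_{k+1}$ lies within $3\delta_{k+1}$ of $y_{k+1}$ and is $(k+1)$-regular.

We use a standard inequality. If $p\ge2$ and $\mathbb E[Y'\mid Y]=0$, then
$$\|Y+Y'\|_p^2\le\|Y\|_p^2+(p-1)\|Y'\|_p^2 .$$
Indeed, $s\mapsto\|Y+sY'\|_p^2$ has derivative zero at $s=0$, and by Hölder's inequality its second derivative is at most $2(p-1)\|Y'\|_p^2$.

Define $z_k=e_k$ for $k\le\tau$, and $z_{k+1}=a_kz_k$ for $k\ge\tau$. The inequality gives $\|z_{k+1}\|_p^2\le a_k^2\|z_k\|_p^2+C_ph^2$. By (4),
$$\|z_k\|_p\le C_p\sqrt h\,e^{\lambda_+t_k}.\tag{9}$$
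It follows that
$$\mathbb P(\tau\le N)\le C\varepsilon^4.\tag{10}$$
If $\lambda>0$, then $a_k\ge e^{\lambda h}$, so $\tau\le N$ implies $|z_N|\ge\delta_N$, and we apply (9) with $p=4$. If $\lambda<0$, we use a union bound over $k$ with $p=2n_0+4$.

### A.2 Proof of Theorem 4.1

We have $u_k=u_{k+1}\circ G$. On $\{k<\tau\}$, Taylor's formula and (8) give
$$\mathbb E[u_{k+1}(\theta_{k+1})-u_k(\theta_k)\mid\mathcal F_k]=\frac{h^2w_k(\theta_k)}{2m_k}+O\big(h^3\Gamma_3(T-t_k)\big).\tag{11}$$
Sum this up to $\tau\wedge N$. The remainders total $O(h^2e^{3\lambda_+T})=O(\varepsilon^4)$. Since $f$ is bounded on $K$, replacing $u_{\tau\wedge N}(\theta_{\tau\wedge N})$ by $f(\theta_N)$ costs $O(\varepsilon^4)$, by (10).

Define
$$\Delta_k=\mathbf 1_{k<\tau}\big(w_k(\theta_k)-\bar w_k\big),\qquad\mathcal C(m,w)=c(m-m_{\min})+\frac{h^2w}{2m}.$$
Using (10) again, together with $\sum_kh^2|\bar w_k|\le C\varepsilon^2$, we obtain
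$$J(\mathbf m)=f(y_N)+\sum_k\mathbb E\,\mathcal C(m_k,\bar w_k+\Delta_k)+O(\varepsilon^4).\tag{12}$$
By (8) and (9),
$$\|\Delta_k\|_4\le Cs_k,\qquad s_k=\sqrt h\,e^{\lambda_+t_k}\,\Gamma_3(T-t_k).\tag{13}$$

**The mean of $\Delta_k$.** Repeat the telescoping with $G^{k-j}$ in place of $u_j$, expanding only to first order. By (7),
$$\big|\mathbb E\,G^{k-\tau\wedge k}(\theta_{\tau\wedge k})-y_k\big|\le Che^{2\lambda_+t_k}.$$
On $\{\tau\le k\}$ we have $|G^{k-\tau}\theta_\tau-y_k|\le r_k/2$, by (6). With (10), this gives
$$|\mathbb E[e_k\mathbf 1_{k<\tau}]|\le Che^{2\lambda_+t_k}+Cr_k\varepsilon^4\le C\varepsilon^2e^{-\lambda_+(T-t_k)} .$$
Expanding $w_k$ around $y_k$ and using (8) and (9),
$$\sum_kh^2|\mathbb E\Delta_k|\le C\sum_kh^2\Big[\Gamma_3(T-t_k)\,\varepsilon^2e^{-\lambda_+(T-t_k)}+\Gamma_4(T-t_k)\,he^{2\lambda_+t_k}\Big]\le C\varepsilon^4.\tag{14}$$

**Part (a).** For a schedule, $m_k$ is deterministic. So (12) and (14) give
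$$J=f(y_N)+\sum_k\mathcal C(m_k,\bar w_k)+O(\varepsilon^4),$$
and $\mathbf m^*$ minimizes the sum.

**Part (b).** Let $d_k$ be the distance from $\bar w_k$ to the set $\{2cm(m+1)/h^2:m_{\min}\le m<m_{\max}\}$. For every $m\in\mathcal M$,
$$\begin{aligned}\mathcal C(m,\bar w_k+\Delta_k)-\mathcal C(m_k^*,\bar w_k+\Delta_k)&=\frac{h^2}2\Big(\frac1m-\frac1{m_k^*}\Big)\Big(\bar w_k+\Delta_k-\frac{2cmm_k^*}{h^2}\Big)\\&\ge-\frac{h^2}2\big(|\Delta_k|-d_k\big)_+ .\end{aligned}$$
The inequality holds by (1): for $m\ne m_k^*$, the number $\bar w_k-2cmm_k^*/h^2$ has modulus at least $d_k$ and, if nonzero, the sign of $1/m-1/m_k^*$.

By (13), $\mathbb E(|\Delta_k|-d_k)_+\le C\min(s_k,s_k^4/d_k^3)$. Combining this with (12) and (14),
$$J(\mathbf m^*)-V\le C\varepsilon^4+C\sum_kh^2\min(s_k,s_k^4/d_k^3).\tag{15}$$
Since $\sum_kh^2s_k\le C\varepsilon^3$, part (b) follows.

**Part (c).** Neither $\bar w_k$ nor $s_k$ depends on $c$. Treating each point of the set above separately,
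$$\int_0^\infty\min(s_k,s_k^4/d_k^3)\,dc\le\sum_{m\ge1}\frac{3h^2s_k^2}{2m(m+1)}=\frac32h^2s_k^2 .$$
So the last term of (15) has integral at most $C\sum_kh^4s_k^2\le Ch\varepsilon^6$. Divide by $c_0\ge h\varepsilon^2$.

**The quadratic case.** Here (11) holds everywhere with no remainder, and $w_k$ is constant. Thus $J=f(y_N)+\sum_k\mathbb E\,\mathcal C(m_k,\bar w_k)$ for every policy, and $\mathbf m^*$ minimizes each term. ∎

### A.3 Reduction to a scalar martingale

From now on Assumptions A and B hold.

**Lemma A.1.** *(a) We have $\|D(t,s)\|\le Ce^{\lambda(t-s)}$, and $e^{-\lambda t}D(t,s)\to v\ell_s^T$ locally uniformly in $s$. Moreover $\ell$ is $C^1$, $\ell_t^TD(t,s)=\ell_s^T$, and $e^{\lambda s}\ell_s\to v$.*

*(b) The maps $\Psi_s(y)=\varphi_s(\theta_*+e^{-\lambda s}y)$ converge to $\psi(v\cdot y)$ locally uniformly. The curve $\psi$ is continuous, $\psi(z)=\theta_*+zv+O(z^2)$, and $\psi(e^{\lambda t}z)=\varphi_t(\psi(z))$.*

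*Proof.* (a) The matrix $Y(t)=e^{-\lambda t}D(t,s)$ solves
$$Y'=-(H+\lambda)Y+O(e^{-\nu t})Y .$$
Here $H+\lambda\succeq0$ has kernel $\mathbb Rv$. Gronwall's lemma gives $\|Y\|\le Ce^{-\lambda s}$. So $v^TY$ converges, to a limit within $Ce^{-(\lambda+\nu)s}$ of $e^{-\lambda s}v^T$. The component orthogonal to $v$ tends to zero by variation of constants. The other claims follow from $D(t,s)=D(t,0)D(s,0)^{-1}$.

(b) For small $|y|$, Duhamel's formula and a continuity argument give
$$|\varphi_t(\theta_*+e^{-\lambda s}y)-\theta_*|\le2|y|e^{-\lambda(s-t)}\quad(t\le s),$$
$$\Psi_s(y)=\theta_*+e^{-(H+\lambda)s}y+O(|y|^2),$$
uniformly in $s$. The first bound and Gronwall's lemma show that $\|D\Psi_s\|\le C$ near $0$. Since $\Psi_{s+t}(y)=\varphi_s(\Psi_t(e^{-\lambda s}y))$, the maps $\Psi_s$ with $s$ large are uniformly Lipschitz on each bounded set.

The same identity gives, for bounded $y$ and large $s$,
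$$\Psi_{s+t}(y)=\Psi_s\big(e^{-(H+\lambda)t}y+O(e^{-\lambda s})\big).$$
For $y=zv$ this shows that $\Psi_s(zv)$ is Cauchy. For general $y$, let $s,t\to\infty$. The properties of $\psi$ follow by passing to the limit. ∎

In particular $e^{2\lambda t}S(t)\to\sigma^2$, so $0<Q(t)\le Ce^{-2\lambda t}$. Also, $f(\psi(z))$ is nonincreasing in $|z|$ on each half-line, and it is below $f(\theta_*)$ for $z\ne0$.

Let $\bar\xi_j$ be the noise of the $j$-th mini-batch evaluated at $x_{t_j}$ instead of $\theta_j$. Define
$$M_k=-\sqrt h\sum_{j<k}\ell_{t_j}\cdot\bar\xi_j .$$
Given $\mathcal F_j$, the law of the $j$-th increment depends only on $j$ and $m_j$. It has mean zero, variance $hS(t_j)/m_j$, and size $O(\sqrt he^{-\lambda t_j})$. So $M_N$ is bounded in $L^2$.

Fix $\bar t$ and put $\bar k=\lfloor\bar t/h\rfloor$. Suppose that $W_t$ and $W_{zz}$ are bounded and uniformly continuous on $[0,\bar t]\times\mathbb R$. Then Taylor's formula gives
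$$\mathbb EW(t_{\bar k},M_{\bar k})=W(0,0)+h\sum_{k<\bar k}\mathbb E\Big[W_t+\frac{S}{2m_k}W_{zz}\Big](t_k,M_k)+o(1).\tag{16}$$

**Lemma A.2.** *In regime (2), uniformly over policies:*

*(a) $\max_{k\le\bar k}\mathbb E\big|\ell_{t_k}\cdot(\theta_k-x_{t_k})/\sqrt h-M_k\big|\to0$.*

*(b) If $\bar\varepsilon<\infty$, then $\theta_N-\psi(\bar\varepsilon M_N)\to0$ in probability.*

*(c) For $0<a\le1$, $\mathbb P(|M_N|\le a)\le Ca^{1/R}+o(1)$. Likewise $\mathbb P(|Z_\infty|\le a)\le Ca^{1/R}$ for every control.*

*(d) $\mathbb E|f(\theta_N)-g(M_N)|\to0$.*

*Proof.* Put $\hat e_k=\theta_k-x_{t_k}$. Taylor's formula gives
$$\hat e_{k+1}=D(t_{k+1},t_k)(\hat e_k-h\xi_k)+O(h|\hat e_k|^2+h^2).$$
Iterating,
$$\hat e_k=-h\sum_{j<k}D(t_k,t_j)\xi_j+O\Big(\sum_{j<k}e^{\lambda(t_k-t_j)}\big(h|\hat e_j|^2+h^2\big)\Big).\tag{17}$$

(a) On bounded time intervals, Gronwall's lemma gives $\mathbb E|\hat e_j|^2=O(h)$, and hence $\mathbb E|\xi_j-\bar\xi_j|^2=O(h)$. Multiply (17) by $\ell_{t_k}^T/\sqrt h$ and use Lemma A.1(a).

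(b) Fix $\varepsilon'<\min(1,\bar\varepsilon)$. Let $N'$ be the last $k$ with $\sqrt he^{\lambda t_k}\le\varepsilon'$, and put $T'=t_{N'}$. Apply A.1 with horizon $N'$.

The event $\{\tau\le N'\}$ has probability at most $C\varepsilon'^4$. On its complement, the remainder in (17) at $k=N'$ has expectation at most $C\varepsilon'^2$, by (5) and (9). For the martingale term,
$$h\sum_{j<N'}\mathbb E\big|e^{-\lambda T'}D(T',t_j)\xi_j-v\,\ell_{t_j}\cdot\bar\xi_j\big|^2\to0 .$$
Indeed, each expectation is at most $Ce^{-2\lambda t_j}$, and it tends to zero uniformly for bounded $t_j$.

Also $x_{T'}\to\theta_*$, and $M_N-M_{N'}\to0$ in $L^2$. Therefore
$$\theta_{N'}=\theta_*+\varepsilon'(M_Nv+E),\qquad\mathbb P\big(|E|>\sqrt{\varepsilon'}\big)\le C\sqrt{\varepsilon'}+o(1).$$
The remaining time $T-T'$ tends to $s=\lambda^{-1}\log(\bar\varepsilon/\varepsilon')$. Over this bounded time SGD follows the flow, so
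$$\theta_N=\varphi_s(\theta_{N'})+o_{\mathbb P}(1)=\Psi_s\big(\bar\varepsilon(M_Nv+E)\big)+o_{\mathbb P}(1).$$
Let $\varepsilon'\to0$ and apply Lemma A.1(b).

(c) We use a Gaussian test function, as in [7]. Put $\varsigma=Q(t)+a^2$ and $W=\varsigma^{-1/(2R)}\exp(-m_{\min}z^2/(2\varsigma))$. For $m\in\mathcal M$,
$$W_t+\frac S{2m}W_{zz}=SW\Big[\frac1{2\varsigma}\Big(\frac1R-\frac{m_{\min}}m\Big)-\frac{m_{\min}z^2}{2\varsigma^2}\Big(1-\frac{m_{\min}}m\Big)\Big]\le0 .$$
Choose $\bar t$ with $Q(\bar t)\le a^3$. Then (16) gives $\mathbb P(|M_{\bar k}|\le2a)\le Ca^{1/R}+o(1)$. Chebyshev's inequality gives $\mathbb P(|M_N-M_{\bar k}|>a)\le a+o(1)$. For $Z$, use Itô's formula in place of (16).

(d) For $\bar\varepsilon<\infty$ this follows from (b). Let $\bar\varepsilon=\infty$. Take $\delta$ so small that $G$ is $(1-\mu h)$-Lipschitz, for some $\mu>0$, on the $\delta$-balls around $\theta_\pm$. Given $a\in(0,1]$, choose $\varepsilon_1$ such that $|\psi(\varepsilon_1z)-\theta_\pm|\le\delta/4$ whenever $\pm z\ge a$.

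Apply (b) and (c) at the step where $\sqrt he^{\lambda t_k}$ crosses $\varepsilon_1$. With probability at least $1-Ca^{1/R}-o(1)$, the iterate at that step is within $\delta/2$ of $\theta_{\operatorname{sign}M_N}$.

Gradient descent from any point of these $\delta/2$-balls stays in its ball. The proof of (9) and (10), with $a_k=1-\mu h$, shows that SGD stays within $\delta/2$ of that orbit until step $N$, with probability $1-O(h^2)$. Since $a$ and $\delta$ are arbitrarily small, (d) follows. ∎

### A.4 Proof of Theorem 4.2

**Part (a).** By Lemma A.2(d), we may replace $f(\theta_N)$ by $g(M_N)$. The $L^2$ bounds and Lemma A.2(c) let us approximate $g$, uniformly over controls, by bounded Lipschitz functions. So assume that $g$ is bounded and Lipschitz.

Truncate both the discrete and the continuous problem at time $t_{\bar k}$. This changes each value by at most $C\sqrt{Q(\bar t)}+o(1)$, because running costs are nonnegative and one can use $m_{\min}$ afterwards.

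The value functions of both truncated problems are bounded, and Lipschitz in $z$ with the constant of $g$. Convolve them in $z$ with a smooth kernel of width $\delta$. Let $\tilde\Phi_k$ denote either smoothed family, at time $t_k$.

Using a constant batch size $m$ for one step gives a dynamic programming inequality. The dynamics are translation invariant, so this inequality survives convolution. Taylor's formula then gives, for all $z$ and $m$,
$$\tilde\Phi_k(z)\le\tilde\Phi_{k+1}(z)+h\Big[\rho(m-m_{\min})+\frac{S(t_k)}{2m}\tilde\Phi_{k+1}''(z)\Big]+O_\delta(h^{3/2}).$$

Now take any control of the *other* problem, with state $Y_k$ at time $t_k$. Consider the expected running cost of step $k$ plus $\mathbb E[\tilde\Phi_{k+1}(Y_{k+1})-\tilde\Phi_{k+1}(Y_k)]$. Up to $O_\delta(h^{3/2})$, this equals $h$ times the expected bracket at $z=Y_k$. In the continuous problem the bracket is averaged over the values of $m_t$ during the step.

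Summing over $k$ shows that each truncated value is at most the other plus $C\delta+O_\delta(\sqrt h)$. Let $h\to0$, then $\delta\to0$, then $\bar t\to\infty$.

**Part (b).** Under a schedule, the increments of $M$ are independent. Its variance satisfies
$$Q(0)/m_{\max}-o(1)\le s^2\le Q(0)/m_{\min}+o(1).$$
By Lyapunov's central limit theorem, $\mathbb Eg(M_N)-\mathbb Eg(s\zeta)\to0$ uniformly over schedules. The function $s\mapsto\mathbb Eg(s\zeta)$ is nonincreasing. So $m_{\min}$ minimizes both the limiting loss and the sample cost.

**Part (c).** The function $U$ solves $U_t+SU_{zz}/(2m_{\min})=0$. By Lemma A.2(c), $U(t,Z_t)\to g(Z_\infty)$ almost surely. Itô's formula shows that the cost of any control is
$$U(0,0)+\lim_{\bar t\to\infty}\mathbb E\int_0^{\bar t}(m_t-m_{\min})\Big[\rho-\frac{S(t)U_{zz}(t,Z_t)}{2m_tm_{\min}}\Big]dt .$$
If $\rho\ge\rho_c$, the integrand is nonnegative, so $\Phi=U(0,0)$.

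If $\rho<\rho_c$, the bracket with $m_t=m_{\min}+1$ is negative on a bounded neighborhood of some point $(t',z')$ with $t'>0$ and $S(t')>0$. Use $m_{\min}$ until $t'$. Then $Z_{t'}$ is a nondegenerate Gaussian. Use $m_{\min}+1$ until $(t,Z_t)$ is first outside the neighborhood, and $m_{\min}$ afterwards. This control costs strictly less than $U(0,0)$.

Finally, except when $\bar\varepsilon=\infty$ and $f_+=f_-$, the function $U(t,\cdot)$ is bounded and nonconstant. It is therefore not concave. Taking $t$ with $S(t)>0$ gives $\rho_c>0$. ∎

### A.5 Proof of Theorem 4.3

The function $\Lambda(y)=\max_mm(y-\beta(m-m_{\min}))$ is Lipschitz. It equals $m_{\min}y$ for $y\le0$, and lies between $m_{\min}y$ and $m_{\max}y$ for $y\ge0$.

So $q'=-\Lambda(xq)$ has a unique global solution for each $q(0)>0$, and
$$e^{-m_{\max}x^2/2}\le q(x)/q(0)\le e^{-m_{\min}x^2/2}.$$
Solutions cannot cross. Hence $\int q$ increases continuously and strictly from $0$ to $\infty$ with $q(0)$, and (3) has a unique solution.

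Put $F(x)=f_++\int_x^\infty q$, so that $F(\pm\infty)=f_\pm$. By (3),
$$\mathcal H(m,x):=\beta(m-m_{\min})+xF'(x)+\frac{F''(x)}m\ge0,$$
with equality at $m=m^\circ(x)$. Each $\mathcal H(m,\cdot)$ is Lipschitz.

We have $\rho=\beta S/(2Q)$ in both cases of the theorem. This is trivial for $\rho=0$. For $\theta_0=\theta_*$ it follows from $S(t)=\sigma^2e^{-2\lambda t}$. So $W(t,z)=F(z/\sqrt{Q(t)})$ satisfies
$$\rho(m-m_{\min})+W_t+\frac S{2m}W_{zz}=\frac S{2Q}\,\mathcal H\big(m,z/\sqrt Q\big).$$
By (16), every policy obeys
$$\mathbb E\Big[\rho h\sum_{k<\bar k}(m_k-m_{\min})+W(t_{\bar k},M_{\bar k})\Big]\ge F(0)-o(1).$$
The stated policy attains equality up to $o(1)$. Indeed $\mathcal H(m_k,X_k)=0$, and $X_k-M_k/\sqrt{Q(t_k)}\to0$ in $L^1$ by Lemma A.2(a).

Since $Q(\bar t)\to0$, Lemma A.2(c) and Chebyshev's inequality give
$$\lim_{\bar t\to\infty}\limsup_{h\to0}\sup_{\mathbf m}\mathbb E\big|W(t_{\bar k},M_{\bar k})-g(M_N)\big|=0 .$$
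With Lemma A.2(d), this proves $\Phi=F(0)$ and the optimality of the policy.

For (a), we have $q(x)=q(0)e^{-m^\circ(x)x^2/2}$. The masses of $q$ on the positive and negative half-lines are in the ratio $\sqrt{m_{\min}}:\sqrt{m_{\max}}$, which gives the formula.

For (b), direct differentiation gives
$$\max_zU_{zz}(t,z)=\frac{(f_--f_+)\,m_{\min}}{Q(t)\sqrt{2\pi e}} .$$
Together with $S=2\lambda Q$, this gives $\rho_c$. The expression maximized in (3) is a concave parabola in $m$, with vertex $\frac12(m_{\min}+xq/\beta)$. ∎

### A.6 Proof of Theorem 4.4

Choose $\mathcal N$ so small that $\psi(z)$ stays at a positive distance from it for $|z|\ge1$. This is possible because $f(\psi(z))\le\max_\pm f(\psi(\pm1))<f(\theta_*)$ for such $z$. By Lemma A.2(b), there is $a_1>0$ with
$$\mathbb P(|M_N|\le a_1e^{-\lambda s})-o(1)\le\mathbb P(\theta_N\in\mathcal N)\le\mathbb P(|M_N|\le e^{-\lambda s})+o(1).$$
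Part (a) now follows from the central limit theorem, as in A.4.

The proof of Theorem 4.2(a) applies to every bounded Lipschitz terminal function of $M_N$. Bound the indicators above and below by such functions. It then suffices to prove, for bounded $a>0$,
$$C^{-1}a^{\kappa'}\le\inf\mathbb P(|Z_\infty|\le a)\le Ca^\kappa .$$

Put $\varsigma_t=Q(t)+a^2$ and $X_t=Z_t\sqrt{m_{\max}/\varsigma_t}$. Let $F$ be bounded and $C^1$, with a piecewise continuous bounded second derivative. By the Itô–Tanaka formula, the drift of $\varsigma_t^{-\mu/2}F(X_t)$ is a nonnegative multiple of
$$\mu F+xF'+\frac{m_{\max}}{m}F'',\tag{18}$$
evaluated at $x=X_t$ and $m=m_t$.

**Upper bound.** Take $\mu=\kappa$, $\omega=\sqrt{\kappa/R}$ and $x_0=2\sqrt\kappa$, so that $\omega x_0=\arctan\sqrt R$. Let
$$F(x)=\begin{cases}\cos(\omega x),&|x|\le x_0,\\ \cos(\omega x_0)\,e^{-\sqrt\kappa(|x|-x_0)},&|x|>x_0 .\end{cases}$$
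This function is $C^1$, because $\omega\tan(\omega x_0)=\sqrt\kappa$.

Use $m_{\min}$ when $|X_t|\le x_0$, and $m_{\max}$ otherwise. After a deterministic time change, the equation for $X$ is autonomous, with linear drift and a diffusion coefficient bounded above and away from zero. It therefore has a weak solution.

The expression (18) equals $xF'\le0$ for $|x|<x_0$, and $(2\kappa-\sqrt\kappa|x|)F\le0$ for $|x|>x_0$. Thus
$$a^{-\kappa}\,\mathbb EF(X_\infty)\le Q(0)^{-\kappa/2}.$$
Since $F$ is positive and continuous, the upper bound follows.

**Lower bound.** Fix an integer $l\ge3$ and put $\eta=l^{-2}$. Define
$$\mu=\mu_l=\max\Big\{\frac{\pi\cot\eta}{2\eta},\ \frac{(\pi/2-\eta+l\tan\eta)\sqrt R}{2\sqrt{(1-\eta)(1-1/l)}}\Big\},$$
$$\omega=\sqrt{(1-\eta)\mu/R},\qquad x_0=\frac{\pi/2-\eta}\omega,\qquad x_1=x_0+\frac{l\tan\eta}\omega .$$
Let
$$F(x)=\begin{cases}\cos(\omega x),&|x|\le x_0,\\[2pt] \sin\eta\,\Big(\dfrac{(x_1-|x|)_+}{x_1-x_0}\Big)^l,&|x|>x_0 .\end{cases}$$
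This function is $C^1$, because both logarithmic slopes at $x_0$ equal $-\omega\cot\eta$.

For $|x|<x_0$ we have $F''\le0$. So for every $m$, (18) is at least
$$\big(\eta\mu-\omega x\tan(\omega x)\big)F\ge\big(\eta\mu-\tfrac\pi2\cot\eta\big)F\ge0 .$$
For $x_0<|x|<x_1$ we have $F''\ge0$. With $y=l/(x_1-|x|)$, (18) is at least
$$\big(\mu-|x|y+(1-1/l)y^2\big)F .$$
This is nonnegative, because the choice of $\mu$ gives $x_1^2\le4\mu(1-1/l)$. For $|x|\ge x_1$, (18) vanishes.

Hence every control satisfies
$$a^{-\mu}\,\mathbb P\big(|Z_\infty|\le x_1a/\sqrt{m_{\max}}\big)\ge\big(Q(0)+a^2\big)^{-\mu/2}.$$
Rescaling $a$ proves the lower bound with $\kappa'=\min_l\mu_l$.

Letting $R\to\infty$ and then $l\to\infty$ gives $\limsup\kappa'/\sqrt R\le\pi/4$. The two bounds force $\kappa'\ge\kappa$, and $\kappa/\sqrt R\to\pi/4$. ∎
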